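# The Low Rank Approximations and Small Ritz Values of Krylov Solvers for Linear Discrete Ill-Posed Problems: Sharp Worst Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** At iteration $k$, a Krylov solver for $Ax=b$ replaces $A$ by a rank $k$ approximation, whose nonzero singular values are called Ritz values. For singular values $\sigma_i=\zeta i^{-\alpha}$ with $0<\alpha\le1$, Jia stated that a near best rank $k$ approximation has at most one Ritz value below $\sigma_{k+1}$, for LSQR and five other solvers. We study the worst case of this number over matrices and right-hand sides, for fixed $\alpha>0$ and large $k$. It is one for LSQR and CGME, but two for MINRES and MR-II. For GMRES and RRGMRES it depends on a bound $\varphi$ for the angle between the $k$ dimensional dominant left and right singular subspaces. As $k\to\infty$ and $\varphi\to0$, it is asymptotic to
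$$\Big(\frac{k\ln4}{\alpha}+\frac{k^2\varphi^2\ln(1/\varphi)}{8\alpha^2}\Big)^{1/2}.$$
It has order $\sqrt k$ already for complex normal matrices, and order $k$ if the angle is unrestricted.

We also prove an inequality that needs no decay model. Let $A$ be nonsingular, and let $t$ be at least the error of the Arnoldi rank $k$ approximation. If the left and right singular subspaces belonging to the $\sigma_i>t$ coincide, then the Ritz values $\theta_i$ satisfy $\prod_{\sigma_i>t}\sigma_i/\max\{\theta_i,t\}<2$. The constant 2 is optimal.

## 1. Introduction and Preliminaries

We deal with the discrete ill-posed problem
$$Ax=b,\qquad A\in\mathbb F^{n\times n},\quad \mathbb F=\mathbb R\text{ or }\mathbb C,\tag{1.1}$$
where $A$ has the singular values $\sigma_1\ge\dots\ge\sigma_n>0$, counted with multiplicity. The usual model for mild and moderate ill-posedness is
$$\sigma_i=\zeta i^{-\alpha},\qquad \zeta,\alpha>0.\tag{1.2}$$

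At iteration $k<n$, a Krylov solver has an orthonormal basis $Q_k$ of a $k$ dimensional subspace $\mathcal W$, and it replaces $A$ by $AQ_kQ_k^*$. The error of this approximation is
$$\gamma_k=\|A(I-Q_kQ_k^*)\|\ge\sigma_{k+1}.$$
The approximation is *best* if $\gamma_k=\sigma_{k+1}$, and *near best* if $\gamma_k<(\sigma_k+\sigma_{k+1})/2$ [7]. The *Ritz values* $\theta_1\ge\dots\ge\theta_k$ are the singular values of $AQ_k$, so $\theta_i\le\sigma_i$. Small Ritz values amplify the noise in $b$, and we write
$$N_k=\#\{i:\theta_i<\sigma_{k+1}\}.$$

Jia [8, Section 7] raised the problem of bounding $N_k$ in terms of $\gamma_k$. For (1.2) with $\alpha\le1$ and $\gamma_k\in[\sigma_{j+1},\sigma_j]$, and under a side condition on $j$, his Theorem 7.2 gives $N_k\le k-j+1$ or $N_k\le k-j+2$, according to which endpoint is nearer. In particular, it gives $N_k\le1$ for a near best approximation. The theorem is stated for LSQR and then asserted for CGME, MINRES, MR-II, GMRES and RRGMRES. Its argument uses only $\sigma_i-\theta_i\le\gamma_k$, which by itself allows $N_k$ of order $k$. This leaves the question: *How many small Ritz values can a near best rank $k$ approximation from a Krylov subspace have?*

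The answer depends on the solver. Let $\varphi_k$ be the largest canonical angle between the $k$ dimensional dominant left and right singular subspaces. We call it the *mixing angle*. The importance of such mixing for GMRES was pointed out by Jensen and Hansen [6]. Put
$$M(k,\varphi)=\Big(\frac{k\ln4}{\alpha}+\frac{k^2\varphi^2\ln(1/\varphi)}{8\alpha^2}\Big)^{1/2},\tag{1.3}$$
where the second term is zero for $\varphi=0$.

Fix $\alpha$, and maximize $N_k$ over all $n$, $A$ and $b$ such that (1.2) holds and the approximation is near best. For large $k$ we obtain the following values.

| Solvers | Matrices | Maximum of $N_k$ |
|---|---|---|
| LSQR, CGME | all | $1$ |
| MINRES, MR-II | real symmetric | $2$ |
| GMRES, RRGMRES | complex normal | between $\lfloor0.2\sqrt{k/\alpha}\rfloor$ and $1.18\sqrt{k/\alpha}$ |
| GMRES, RRGMRES | $\varphi_k\le\varphi$, with $\varphi\to0$ | $(1+o(1))M(k,\varphi)$ |
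| GMRES, RRGMRES | all | $(1-2^{-1/(2\alpha)})k+\mathcal O(1)$ |

All the lower bounds come from best rank $k$ approximations. Thus the bound $N_k\le1$ is correct and optimal for LSQR and CGME, and it fails for the other four solvers. By (1.3), mixing starts to affect the count when $\varphi$ has order $(k\ln k)^{-1/2}$. Like [8, Theorem 7.2], these statements put no condition on $b$. Our examples do not follow the Picard model $|u_i^*b|=\sigma_i^{1+\beta}$.

The size of $\gamma_k$ has been studied by Jia [7] for LSQR and by Huang and Jia [5] for MR-II. Novati and Russo [10] analyze the convergence of the Arnoldi singular values under a Picard condition. Winkler, Denhard and Schmitt [11] estimate their errors through the Arnoldi residual and the departure from normality. Haas and Nakatsukasa [4] give sharp bounds in terms of residuals and spectral gaps for general subspaces. To our knowledge, neither the count (1.3) nor the product bound of Section 3 has appeared before.

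Two ingredients have known antecedents. Lemma 3.1(iii) is an angle version of the principle that low displacement rank constrains singular values [1]. Defining a matrix by its action on a prescribed Krylov basis goes back to [3]; see also [2], which treats the eigenvalues of the Arnoldi matrices.

In Section 2 we describe the solvers and give two basic bounds. In Section 3 we prove the product bound, and in Section 4 the upper bound corresponding to (1.3). Section 5 constructs matching examples, and Section 6 treats normal and symmetric matrices. Section 7 concludes the paper.

We write $\mathcal K_k(C,w)=\operatorname{span}\{w,Cw,\dots,C^{k-1}w\}$, $x_+=\max\{x,0\}$, and $\|\cdot\|$ for the 2-norm. The spans of the first $j$ left and right singular vectors are $\mathcal U_j$ and $\mathcal V_j$. Arithmetic is exact, and Krylov subspaces of order $k$ are assumed to have dimension $k$.

## 2. The Krylov solvers and two basic bounds

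LSQR uses $\mathcal W=\mathcal K_k(A^*A,A^*b)$. CGME projects $A$ from the left onto $\mathcal K_k(AA^*,b)$, so it fits our setting with $A^*$ in place of $A$. GMRES and RRGMRES use $\mathcal K_k(A,b)$ and $\mathcal K_k(A,Ab)$, and MINRES and MR-II are their symmetric versions. For these four solvers, $AQ_kQ_k^*=Q_{k+1}H_kQ_k^*$, where $H_k$ is the $(k+1)\times k$ Arnoldi matrix. Since $A$ is nonsingular and $b$ is arbitrary, it suffices to treat $\mathcal K_k(A,b)$ for all four.

For $t\ge\gamma_k$, define
$$j=\#\{i:\sigma_i>t\}\le k,\qquad \nu(t)=j-\#\{i:\theta_i>t\}.\tag{2.1}$$
Thus $\nu(t)$ is the shortfall of Ritz values above the level $t$. Since $t\ge\sigma_{k+1}$,
$$N_k\le k-j+\nu(t).\tag{2.2}$$
For a near best approximation and $t=\gamma_k$, we have $j=k$ and $N_k\le\nu(t)$.

**Theorem 2.1.** *Let $t\ge\gamma_k$.*

*(i) For LSQR and CGME, $\nu(t)\le1$. For MINRES and MR-II, $\nu(t)\le2$.*

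*(ii) For every $\mathcal W$, $N_k\le\#\{i\le k:\sigma_i^2<\sigma_{k+1}^2+\gamma_k^2\}$.*

*Proof.* In (i), $\dim(\mathcal W+A^*A\mathcal W)\le k+p$, with $p=1$ and $p=2$, respectively. Write $A^*A$ in blocks with respect to $\mathcal W\oplus\mathcal W^\perp$. Each off-diagonal block has rank at most $p$, so the off-diagonal part has at most $p$ positive eigenvalues. The eigenvalues of the block diagonal part are the $\theta_i^2$ and numbers not exceeding $\gamma_k^2$. Hence $j\le\#\{i:\theta_i>t\}+p$.

For (ii), apply Weyl's inequality to $AA^*=AQ_kQ_k^*A^*+A(I-Q_kQ_k^*)A^*$. It gives $\sigma_i^2\le\theta_i^2+\gamma_k^2$. ∎

**Remark 2.1.** For LSQR, we obtain $N_k\le k-j+1$ whenever $\gamma_k<\sigma_j$, with no decay model and no condition on $j$. The proof also covers rectangular and rank deficient matrices. It therefore applies to the reduced matrix $A'$ that [8] uses for multiple singular values.

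## 3. Canonical angles and a product bound for the Ritz values

In Sections 3 and 4, $\mathcal W=\mathcal K_k(A,b)$, $t\ge\gamma_k$, and $j\ge1$ is given by (2.1). In the proofs we scale $A$ so that $t=1$.

The idea is to deform the Euclidean inner product into the one induced by $A$. Each canonical angle between $\mathcal W$ and $\mathcal V_j$ then sweeps an interval. The loss in the Ritz values is bounded by a weighted length of these intervals, and the Krylov structure limits their overlap.

Put
$$L=A^*A-I,\qquad\langle x,y\rangle_\tau=y^*(I+\tau L)x,\qquad0\le\tau\le1.$$
The form $x^*Lx$ is positive definite on $\mathcal V_j$ and nonpositive on both $\mathcal V_j^\perp$ and $\mathcal W^\perp$. Let $E$ be the orthogonal projector onto $\mathcal V_j$. It commutes with $L$, so it is also $\tau$-orthogonal. Since $\mathcal V_j\cap\mathcal W^\perp=\{0\}$, we have $E\mathcal W=\mathcal V_j$.

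Consequently, the form $\|Ew\|_\tau^2$ on $\mathcal W$ has exactly $j$ nonzero eigenvalues relative to $\|w\|_\tau^2$. Write them as $\cos^2\psi_i(\tau)$, with
$$\pi/2>\psi_1(\tau)\ge\dots\ge\psi_j(\tau)\ge0,$$
and put $c_i=\cos\psi_i$ and $s_i=\sin\psi_i$. The number of zero angles is $\dim(\mathcal W\cap\mathcal V_j)$ for every $\tau$.

The corresponding $\tau$-orthonormal eigenvectors have the form
$$w_i=c_ix_i+s_iy_i.$$
Here the $x_i$ form a $\tau$-orthonormal basis of $\mathcal V_j$. The $y_i$ with $s_i>0$ are $\tau$-orthonormal in $\mathcal V_j^\perp$, and we set $y_i=0$ if $s_i=0$. Define
$$p_i=x_i^*Lx_i>0,\qquad q_i=-y_i^*Ly_i\ge0.$$

By Rellich's theorem [9, Section II.6], a Hermitian matrix depending analytically on a real parameter has analytic eigenvalues and orthonormal eigenvectors. After ordering, the $\psi_i$ are therefore continuous, and all these quantities can be taken piecewise analytic in $\tau$.

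**Lemma 3.1.** *The following relations hold.*

*(i) $\psi_i'(\tau)=-\frac12c_is_i(p_i+q_i)$, except at finitely many $\tau$.*

*(ii) $p_i\le c_i^2(p_i+q_i)$.*

*(iii) $\psi_{i+1}(0)\le\psi_i(1)+\varphi_j$ for $i<j$.*

*Proof.* (i) The derivative of the eigenvalue $c_i^2$ is
$$w_i^*ELw_i-c_i^2w_i^*Lw_i=c_i^2p_i-c_i^2(c_i^2p_i-s_i^2q_i)=c_i^2s_i^2(p_i+q_i).$$
It also equals $-2c_is_i\psi_i'$. This proves (i) if $s_i>0$; otherwise $\psi_i$ is identically zero.

(ii) We may assume $s_i>0$. The eigenvector equation gives $\langle x_i,w\rangle_\tau=c_i\langle w_i,w\rangle_\tau$ for all $w\in\mathcal W$. Hence
$$z=(x_i-c_iw_i)/s_i=s_ix_i-c_iy_i$$
is $\tau$-orthogonal to $\mathcal W$, that is, $(I+\tau L)z\in\mathcal W^\perp$. Since $u\le u(1+\tau u)^2$ for all $u>-1$,
$$s_i^2p_i-c_i^2q_i=z^*Lz\le z^*(I+\tau L)L(I+\tau L)z\le0.$$
This is (ii).

(iii) Let $\chi_1\ge\dots\ge\chi_j$ be the Euclidean canonical angles between $\mathcal V_j$ and $A\mathcal W$. Both $\mathcal W$ and $A\mathcal W$ lie in $\mathcal K_{k+1}(A,b)$. So the orthogonal projector onto $A\mathcal W$ is at most the one onto $\mathcal W$ plus a projector of rank at most one. Compressing to $\mathcal V_j$ gives $\cos^2\chi_i\le\cos^2\psi_{i+1}(0)$, that is, $\psi_{i+1}(0)\le\chi_i$.

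Since $\|x\|_1=\|Ax\|$ in the norm with $\tau=1$, the $\psi_i(1)$ are the Euclidean angles between $\mathcal U_j=A\mathcal V_j$ and $A\mathcal W$. By the min-max principle, $\mathcal U_j$ has a subspace of dimension $j-i+1$ whose vectors make angles at most $\psi_i(1)$ with $A\mathcal W$. We may assume $\varphi_j<\pi/2$. Then $E$ is injective on this subspace and turns each vector by at most $\varphi_j$. The min-max principle in $\mathcal V_j$ gives $\chi_i\le\psi_i(1)+\varphi_j$. ∎

Define
$$g(\psi)=\min\{\tan\psi,\cot\psi\},\qquad G(\psi)=\int_0^\psi g,$$
so that $G(\pi/4)=\frac12\ln2$ and $G(\pi/2)=\ln2$. By Lemma 3.1(i), every bounded piecewise continuous function $\hat g$ satisfies
$$\frac12\int_0^1\sum_{i=1}^j\hat g(\psi_i)c_is_i(p_i+q_i)\,d\tau=\sum_{i=1}^j\int_{\psi_i(1)}^{\psi_i(0)}\hat g.\tag{3.1}$$

**Theorem 3.2.** *Let $A$ be nonsingular, $\mathcal W=\mathcal K_k(A,b)$ and $t\ge\gamma_k$. Let $j$ be the number of singular values above $t$. If $\mathcal U_j=\mathcal V_j$, which holds in particular for normal $A$, then*
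$$\prod_{i=1}^j\frac{\sigma_i}{\max\{\theta_i,t\}}<2.\tag{3.2}$$

*Proof.* Take $\hat g=g$ in (3.1). By Lemma 3.1(iii), the intervals $[\psi_i(1),\psi_i(0)]$ have disjoint interiors. They lie in $[0,\psi_1(0)]$, so the right-hand side is less than $\ln2$.

We have $g(\psi_i)c_is_i=\min\{s_i^2,c_i^2\}$ and $w_i^*Lw_i=p_i-s_i^2(p_i+q_i)$. Lemma 3.1(ii) therefore gives
$$g(\psi_i)c_is_i(p_i+q_i)\ge\min\{s_i^2(p_i+q_i),p_i\}=p_i-(w_i^*Lw_i)_+.$$
Relative to the $\tau$-inner product, $\sum p_i$ is the trace of the form $L$ on $\mathcal V_j$. Similarly, $\sum(w_i^*Lw_i)_+$ is at most the sum of its positive eigenvalues on $\mathcal W$. The integrand in (3.1) is thus at least
$$\sum_{i\le j}\frac{\sigma_i^2-1}{1+\tau(\sigma_i^2-1)}-\sum_{\theta_i>1}\frac{\theta_i^2-1}{1+\tau(\theta_i^2-1)}.$$
Since $\theta_i\le1$ for $i>j$, half the integral of this expression is the logarithm of the product in (3.2). ∎

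**Remark 3.1.** Each factor in (3.2) is at least one, and the bound is independent of $n$, $k$, $b$, the gaps and the multiplicities. The matrix $A$ may be far from normal on $\mathcal V_j$ and on $\mathcal V_j^\perp$. Corollary 5.3 shows that the constant 2 is optimal.

**Remark 3.2.** The last $\nu=\nu(t)$ factors in (3.2) are $\sigma_{j+1-l}/t$ for $l\le\nu$. Under (1.2) they exceed $e^{\alpha(l-1)/j}$. So for $\varphi_j=0$ we have the nonasymptotic bound
$$\nu(\nu-1)<\frac{j\ln4}{\alpha}.\tag{3.3}$$

## 4. The number of small Ritz values in terms of the mixing angle

When $\varphi_j>0$, the intervals in (3.1) may overlap. The next theorem bounds the effect of this overlap.

**Theorem 4.1.** *For all $\alpha,\varepsilon>0$ there are $K$ and $\varphi_*>0$ with the following property. Assume (1.2), let $\mathcal W=\mathcal K_k(A,b)$ and $t\ge\gamma_k$, and let $j$ be given by (2.1). If $j\ge K$ and $\varphi_j\le\varphi\le\varphi_*$, then*
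$$\nu(t)\le(1+\varepsilon)M(j,\varphi),\qquad N_k\le k-j+(1+\varepsilon)M(j,\varphi).$$

*Proof.* By (2.2), only the first inequality needs proof. Suppose it fails along a sequence of problems with $j\to\infty$ and $\varphi\to0$. Put
$$m=\lceil(1+\varepsilon)M(j,\varphi)\rceil\le\nu(t),\qquad\Lambda=\frac{j\varphi^2\ln(1/\varphi)}{16\alpha}.$$
Then $m\to\infty$, $m=o(j)$, $j\varphi=o(m)$, and
$$\frac{\alpha m^2}{2j}\ge(1+\varepsilon)^2(\ln2+\Lambda).\tag{4.1}$$
In particular, $\varphi m$ and $j\varphi^2$ are $o(m^2/j)$. Fix a small $\delta>0$. Implied constants may depend on $\alpha$ and $\delta$.

*Step 1: the overlap.* On $[0,\pi/4]$ define
$$\omega(\psi)=(\sin^2\psi-\varphi)_+,\qquad f(\psi)=\frac{\omega(\psi)}{\sin\psi\cos\psi},\qquad f(0)=0,$$
and put $f=1$ beyond $\pi/4$. The function $f$ is nondecreasing. It has slope at most 3 on $[0,\pi/4]$ and a jump of $2\varphi$ at $\pi/4$. Hence $f(\psi+\varphi)\le f(\psi)+5\varphi$.

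Take $\hat g=\min\{f,g\}$ in (3.1), and let $\hat G(\psi)=\int_0^\psi\hat g$. By Lemma 3.1(iii), the right-hand side of (3.1) is at most
$$\hat G(\psi_1(0))+\sum_{i<j}\big[\hat G(\psi_{i+1}(0))-\hat G(\psi_i(1))\big]\le\ln2+\varphi\sum_if(\psi_i(1))+5j\varphi^2.$$

Choose $\tau\in[0,1-\delta]$ at which the integrand in (3.1) does not exceed its mean over that interval. From now on, everything is evaluated at this $\tau$. Let $r$ be the number of angles above $\pi/4$, and write $\omega_i=\omega(\psi_i)$ and $f_i=f(\psi_i)$ for $i>r$. Using Lemma 3.1(ii) and $\psi_i(1)\le\psi_i(\tau)$, we get
$$\frac{1-\delta}{2}\Big[\sum_{i\le r}p_i+\sum_{i>r}\omega_i(p_i+q_i)\Big]\le\ln2+\varphi r+\varphi\sum_{i>r}f_i+5j\varphi^2.\tag{4.2}$$

*Step 2: the contribution of the small Ritz values.* Relative to the $\tau$-inner product, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$ on $\mathcal V_j$, and $\mu_1\le\mu_2\le\cdots$ those of $-L$ on $\mathcal V_j^\perp$. They are the values of $|u|/(1+\tau u)$ at $u=\sigma_{j+1-i}^2-1$ and at $u=\sigma_{j+i}^2-1$, respectively. From $\sigma_{j+1}\le1<\sigma_j$ we obtain
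$$\lambda_i\ge\min\{1,2\alpha\}\frac{i-1}{j},\qquad\mu_i\le\frac1\delta.\tag{4.3}$$
Moreover, for $i=o(j)$, both $\lambda_i$ and $\mu_i$ have the form
$$(1+o(1))\frac{2\alpha}{j}\,(i+\mathcal O(1)).\tag{4.4}$$

Let $X=(x_i^*Lx_l)$, $Y=(-y_i^*Ly_l)$, $C=\operatorname{diag}(c_i)$ and $S=\operatorname{diag}(s_i)$. The matrix $CXC-SYS$ represents $L$ on $\operatorname{span}\{w_i\}\subseteq\mathcal W$. It has at most $j-m$ positive eigenvalues, so it is nonpositive on some $m$ dimensional subspace $\mathcal N$.

Let $X'$ arise from $X$ by replacing each eigenvalue $\lambda_i$ by $\min\{\lambda_i,\lambda_m\}$. Let $Y'=Y^{1/2}\Pi Y^{1/2}$, where $\Pi$ is the orthogonal projector onto $Y^{1/2}S\mathcal N$. Put $X''=X-X'$ and $Y''=Y-Y'$. These four matrices are positive semidefinite, and $\operatorname{rank}Y'\le m$. Their diagonals give splittings $p_i=p_i'+p_i''$ and $q_i=q_i'+q_i''$.

The matrix $Z=CX'C-SY'S$ is nonpositive on $\mathcal N$ and is at most $\lambda_mI$. Hence
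$$\sum_{i>r}Z_{ii}\le(j-m)\lambda_m=\operatorname{tr}X'-\sum_{l\le m}\lambda_l.$$
Now $Z_{ii}=p_i'-s_i^2(p_i'+q_i')$ and $s_i^2\le\omega_i+\varphi$ for $i>r$. Also $\operatorname{tr}X'+\operatorname{tr}Y'\le j\lambda_m+m/\delta=\mathcal O(m)$. Therefore
$$\sum_{i\le r}p_i'+\sum_{i>r}\omega_i(p_i'+q_i')\ge\sum_{l\le m}\lambda_l-\mathcal O(\varphi m)=(1+o(1))\frac{\alpha m^2}{j}.\tag{4.5}$$

*Step 3: the remaining contribution.* Any $e$ diagonal entries of $X''$ have sum at least $\sum_{i\le e}(\lambda_i-\lambda_m)_+$.

Let $d$ be the number of positive $\omega_i$, and let $e\le d$. By Cauchy interlacing, the principal submatrix of $Y$ with indices $r+1,\dots,r+e$ has $i$th smallest eigenvalue at least $\mu_i$. Since $\operatorname{rank}Y'\le m$, the corresponding eigenvalue for $Y''$ is at least $\mu_{i-m}$, where $\mu_l=0$ for $l\le0$. The weights $\omega_{r+i}$ are nonincreasing, so summation by parts gives
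$$\sum_{i>r}\omega_i(p_i''+q_i'')\ge\sum_{i\le d}\omega_{r+i}\kappa_i,\qquad\kappa_i=(\lambda_i-\lambda_m)_++\mu_{i-m}.$$
Inserting these bounds and (4.5) into (4.2) yields
$$(1-\delta-o(1))\frac{\alpha m^2}{2j}\le\ln2+\sum_{i\le r}\Big[\varphi-\frac{1-\delta}{2}(\lambda_i-\lambda_m)_+\Big]+\sum_{i\le d}T_i,\tag{4.6}$$
where $T_i=\varphi f_{r+i}-\frac{1-\delta}{2}\omega_{r+i}\kappa_i$.

*Step 4: summation.* If $\varphi=0$, both sums in (4.6) are nonpositive. Let $\varphi>0$. On $[0,\pi/4]$ we have
$$f\le\omega\sqrt{2/\varphi},\qquad f\le\sqrt\omega+\omega+\varphi.\tag{4.7}$$
Indeed, $\omega>0$ implies $\sin^2\psi=\omega+\varphi$. The first bound then follows from $\sin\psi\cos\psi\ge\sqrt{\varphi/2}$, and the second from $1/\cos\psi\le1+\sin^2\psi$.

Take a large constant $D=D(\alpha,\delta)$. In both sums, the terms with $i\le Dm$ contribute at most $\mathcal O(\varphi m)$. For $i>Dm$, (4.3) and (4.4) give
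$$\lambda_i-\lambda_m\ge\min\{1,2\alpha\}\frac{i}{2j},$$
while $\varphi=o(i/j)$. So these terms of the first sum are negative. If also $i>Dj\sqrt\varphi$, the first bound in (4.7) gives $T_i\le0$.

For $Dm<i\le Dj\sqrt\varphi$, (4.4) gives $\kappa_i\ge4(1-\delta)\alpha i/j$. By the second bound in (4.7),
$$T_i\le\varphi^2+\varphi\sqrt{\omega_{r+i}}-(1-\delta)^3\frac{2\alpha i}{j}\omega_{r+i}\le\varphi^2+\frac{j\varphi^2}{8(1-\delta)^3\alpha i}.$$
Since $m\ge j\varphi$, the sum of $1/i$ over this range is at most $\frac12\ln(1/\varphi)+1$. Thus (4.6) becomes
$$(1-\delta-o(1))\frac{\alpha m^2}{2j}\le\ln2+\frac{\Lambda}{(1-\delta)^3}.$$
For small $\delta$ this contradicts (4.1). ∎

## 5. Best rank $k$ approximations with many small Ritz values

In Sections 5 and 6 we assume (1.2) and scale so that $\sigma_{k+1}=1$. Write
$$\sigma_{k+1-l}=e^{a_l}\quad(1\le l\le k),\qquad\sigma_{k+1+h}=e^{-d_h}\quad(1\le h\le n-k-1),$$
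and put $\eta=\alpha/k$ and $\varrho(l,h)=(1-e^{-2d_h})/(e^{2a_l}-1)$. For $l,h=o(k)$,
$$a_l\sim\eta l,\qquad d_h\sim\eta h,\qquad\varrho(l,h)\sim h/l.\tag{5.1}$$

A *link* consists of an *index* $l$, a *partner* $h$ and an *entry angle* $\psi\in[0,\pi/2)$. Its *exit angle* $\psi^-$ is defined by
$$\tan\psi^-=e^{-a_l-d_h}\tan\psi.$$
The link is *admissible* if $\tan^2\psi\le\varrho(l,h)$, and *low* if $\cot^2\psi<\varrho(l,h)$.

**Lemma 5.1.** *Let $(l_i,h_i,\psi_i)$, $i=1,\dots,k$, be admissible links with distinct indices and distinct partners, and let $|\psi_{i+1}-\psi_i^-|\le\varphi$ for $i<k$. Then there are real $A$ and $b$ satisfying (1.2) and $\varphi_k\le\varphi$ such that, for $\mathcal W=\mathcal K_k(A,b)$, we have $\gamma_k=\sigma_{k+1}$ and $N_k$ equals the number of low links.*

*Proof.* Let $e_1,\dots,e_n$ be the coordinate vectors, and put
$$r_i(\psi)=\cos\psi\;e_{k+1-l_i}+\sin\psi\;e_{k+1+h_i}.$$
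These vectors parametrize $k$ mutually orthogonal planes. Define an orthogonal matrix $U$ by
$$Ur_i(\psi)=r_{i+1}(\psi+\psi_{i+1}-\psi_i^-)\quad(i<k),\qquad Ur_k(\psi)=r_1(\psi),$$
and let it fix the unused coordinate vectors. Set $\Sigma=\operatorname{diag}(\sigma_i)$, $A=U\Sigma$ and $b=r_1(\psi_1)$. The canonical angles between $\mathcal U_k$ and $\mathcal V_k$ are zero and the numbers $|\psi_{i+1}-\psi_i^-|$.

For $i<k$, $Ar_i(\psi_i)$ is a positive multiple of $r_{i+1}(\psi_{i+1})$. So the $r_i(\psi_i)$ form an orthonormal basis of $\mathcal W$, and the Ritz values are the norms $\|\Sigma r_i(\psi_i)\|$. Such a norm is less than one exactly when the link is low.

The space $\mathcal W^\perp$ is spanned by the $r_i(\psi_i+\pi/2)$ and the unused coordinate vectors, which include $e_{k+1}$. Their images under $\Sigma$ are orthogonal. Admissibility means $\|\Sigma r_i(\psi_i+\pi/2)\|\le1$. Hence $\gamma_k=1$. ∎

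**Theorem 5.2.** *For all $\alpha,\varepsilon>0$ there are $K$ and $\varphi_*>0$ with the following property. If $k\ge K$, $0\le\varphi\le\varphi_*$ and $n\ge3k+1$, then there are real $A$ and $b$ satisfying (1.2) such that, for $\mathcal W=\mathcal K_k(A,b)$,*
$$\varphi_k\le\varphi,\qquad\gamma_k=\sigma_{k+1},\qquad N_k\ge(1-\varepsilon)M(k,\varphi).$$

*Proof.* It suffices to treat sequences with $k\to\infty$ and $\varphi\to0$. Fix $\delta\in(0,1/20)$, and put $\ell=\ln(1/\varphi)$ and $\Lambda=k\varphi^2\ell/(16\alpha)$. If $\Lambda<\delta$, replace $\varphi$ and $\Lambda$ by zero, which changes $M$ by a factor $1-\mathcal O(\delta)$. So we may assume that either $\varphi=0$ or $\Lambda\ge\delta$ along the sequence. Put
$$m_1=\Big\lfloor\sqrt{2(1-6\delta)(\ln2)/\eta}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{2(1-6\delta)(\ln2+\Lambda)/\eta}\Big\rfloor.$$
We build a chain for Lemma 5.1 in which the indices $1,\dots,m$ are low. Since $m\sim\sqrt{1-6\delta}\,M(k,\varphi)$ and $\delta$ is arbitrary, this proves the theorem.

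*Low links.* Suppose the index $l$ and one of the two angles of a link, say $\psi^\circ$, are given. Choose as partner the least integer of a prescribed parity with
$$h\ge(1+\delta)\,l/g(\psi^\circ)^2.\tag{5.2}$$
If $h=o(k)$, then $\tan\psi\sim\tan\psi^-$, and (5.1) shows that the link is admissible and low. Since $dG=\frac{g^2}{1+g^2}\,d\ln\tan\psi$, we also have
$$(1-o(1))\eta l\le G(\psi)-G(\psi^-)\le(1+\delta+o(1))\eta(l+1).\tag{5.3}$$

*The part above $\pi/4$.* The chain begins with the even indices $l\le m_1$ in decreasing order, and we define these links backwards. Index 2 has exit angle $\pi/4$, and the exit angle of index $l+2$ is the entry angle of index $l$. Partners are even and are given by (5.2), with $\psi^\circ$ the exit angle.

By (5.3) and induction, $G\le(1-2\delta)\ln2$ at all these angles. So the angles stay away from $\pi/2$, and $h=\mathcal O(m_1)=o(k)$. The right-hand side of (5.2) grows by more than 2 from $l$ to $l+2$, so the partners are distinct.

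*The part below $\pi/4$.* Low links decrease $G$. When $\varphi>0$, we insert other links that use the mixing to increase it again. Define
$$H=\{l:\varphi\ell\le\eta l\le\sqrt\varphi/\ell\},\qquad\chi_l=\frac{\varphi}{4\eta l},\qquad\psi_{\min}=\frac{\ell\sqrt\varphi}{4}.$$
Then $\psi_{\min}\le\chi_l\le1/(4\ell)$ on $H$. Also $\eta m=\mathcal O(\varphi\sqrt\ell)$, so $m=o(\min H)$. When $\varphi=0$, put $H=\emptyset$ and $\psi_{\min}=k^{-1/5}$. In both cases,
$$\psi_{\min}\to0,\qquad m/\psi_{\min}^2=o(k),\qquad\sum_{l\in H}\tfrac12\varphi\chi_l=(1+o(1))\Lambda.\tag{5.4}$$

Start from $\psi=\pi/4$, and repeat the following until all indices up to $m$ are used.

- **(R)** If $H$ has unused elements and the least of them, $l$, satisfies $\chi_l\ge\psi$, append a link with index $l$ and entry angle $\psi$. Its partner is chosen later. Replace $\psi$ by $\min\{\chi_l,\psi+(\frac12-\delta)\varphi\}$.
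- **(L)** Otherwise, append a link with the least unused index $l\le m$, entry angle $\psi^\circ=\psi$, and odd partner given by (5.2). Replace $\psi$ by its exit angle.

We claim that every step (L) has $\psi\ge\psi_{\min}$. By (5.4), its partner is then $o(k)$, so the link is admissible and low. Consider a first step (L) that violates the claim. All of $H$ must have been used before it.

Every earlier step (R) has $\psi\ge(1-o(1))\chi_l$. Indeed, the last step (L) before it had entry angle above $\chi_l$ and reduced the angle by a factor $1-o(1)$, and steps (R) never reduce $\psi$. Thus a step (R) increases $G$ by at least $(\frac12-\delta-o(1))\varphi\chi_l$, unless the minimum in (R) equals $\chi_l$.

In that exceptional case the next step is (L). So there are at most $m$ exceptions, and they forfeit at most $m\varphi/\ell=o(\Lambda)$. At the violating step, (5.3) and (5.4) now give
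$$G(\psi)\ge\tfrac12\ln2+(1-2\delta-o(1))\Lambda-(1+\delta+o(1))(1-6\delta)(\tfrac12\ln2+\Lambda)\ge\delta.$$
This contradicts $\psi<\psi_{\min}\to0$ and proves the claim.

Next we check that the odd partners are distinct. The entry angles of successive steps (L) decrease, because (R) never raises $\psi$ above $\chi_l$. Hence the right-hand side of (5.2) grows by at least 2 when the index grows by 2. When the index grows by 1, all odd indices up to $m_1$ have been used. Then either a step (R) has occurred and $\psi=o(1)$, or (5.3) gives
$$G(\psi)\le3\delta\ln2+o(1)<\tfrac12\ln\tfrac32.$$
In both cases $\cot^2\psi\ge2$, and the growth is again at least 2.

Now give the link (R) with index $l$ the $l$th positive integer that is not a partner of the $m$ low links. These partners are distinct and satisfy $l\le h\le l+m$, so $h\sim l$. The link is admissible because $\psi=o(1)$. Moreover,
$$\psi-\psi^-\le(a_l+d_h)\psi\le(2+o(1))\eta l\chi_l=(\tfrac12+o(1))\varphi.$$
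So the next entry angle differs from $\psi^-$ by at most $\varphi$.

*Completion.* So far all indices and partners are $o(k)$, and the current angle is at most $\pi/4$. Append the unused indices in increasing order, with partners $k+1,k+2,\dots$, each link entering at the previous exit angle. Here $e^{-d_h}\le2^{-\alpha}$, so the $i$th of these links has $\tan\psi\le2^{-\alpha(i-1)}$. Its index satisfies $l\le i+o(k)$.

For $i\le\sqrt k$, we have $e^{2a_l}-1=o(1)$. For $i>\sqrt k$, we have $e^{2a_l}\tan^2\psi\le(k+1)^{2\alpha}4^{-\alpha(i-1)}=o(1)$. In both cases $(e^{2a_l}-1)\tan^2\psi\le1-4^{-\alpha}$, so the link is admissible. Lemma 5.1 completes the proof. ∎

**Corollary 5.3.** *The constant 2 in Theorem 3.2 cannot be decreased, even for real matrices satisfying (1.2) with a given $\alpha$ and for $t=\gamma_k=\sigma_{k+1}$.*

*Proof.* Use Theorem 5.2 with $\varphi=0$. Since $a_l\ge\alpha l/(k+1)$, the logarithm of the product in (3.2) is at least
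$$\sum_{l\le N_k}a_l\ge\frac{\alpha N_k^2}{2(k+1)}\ge(1-\varepsilon)^2\frac{k}{k+1}\ln2.$$
Let $k\to\infty$ and then $\varepsilon\to0$. ∎

**Corollary 5.4.** *For every $\alpha$ and $k$, and all sufficiently large $n$, there are real $A$ and $b$ satisfying (1.2) such that, for $\mathcal W=\mathcal K_k(A,b)$, we have $\varphi_k\le\pi/4$, $\gamma_k=\sigma_{k+1}$, and equality in Theorem 2.1(ii). Thus $N_k=(1-2^{-1/(2\alpha)})k+\mathcal O(1)$.*

*Proof.* Give each index with $e^{2a_l}<2$ the entry angle $\pi/4$ and a partner so large that $\varrho(l,h)>1$. Give the other indices the entry angle zero. Choose all partners distinct, and apply Lemma 5.1. ∎

**Remark 5.1.** A small case can be checked by hand. Take $\sigma_i=1/i$, $k=10$ and $n=36$, and pair $\sigma_8,\sigma_9,\sigma_{10}$ with $\sigma_{36},\sigma_{35},\sigma_{34}$. The largest of the three resulting squared Ritz values is $\frac12(8^{-2}+36^{-2})<11^{-2}$. So GMRES generates a best rank 10 approximation with three Ritz values below $\sigma_{11}$.

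## 6. Normal and symmetric matrices

A normal matrix has no mixing, so (3.3) applies to it. We now show that the order $\sqrt k$ still occurs. The same construction shows that Theorem 2.1(i) is sharp.

**Theorem 6.1.** *Fix $\alpha>0$, and let $k$ be sufficiently large and $n\ge2k$. In each of the following cases there are $A$ and $b$ satisfying (1.2) with $\gamma_k=\sigma_{k+1}$:*

*(i) GMRES or RRGMRES, $A$ complex normal, and $N_k\ge\lfloor0.2\sqrt{k/\alpha}\rfloor$;*

*(ii) MINRES or MR-II, $A$ real symmetric, and $N_k=2$;*

*(iii) LSQR or CGME, $A$ real, and $N_k=1$.*

*Proof.* Let $1\le m\le0.2\sqrt{k/\alpha}$. Obtain $A$ from $\Sigma$ by multiplying the diagonal entries in positions $k+1-l$ and $k+1+2m+l$ by $e^{2\pi\mathrm il/m}$, for $l=1,\dots,m$. Call the new entries $z_l$ and $z_l'$.

Let $Z$, $Z'$ and $F$ be the matrices with entries $z_l^r/\sqrt m$, $(z_l')^r/\sqrt m$ and $e^{2\pi\mathrm ilr/m}/\sqrt m$, where $0\le r<m$. Then $F$ is unitary, and
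$$Z=\sum_{p\ge0}\frac1{p!}\operatorname{diag}(a_l)^p\,F\,\operatorname{diag}(r)^p.$$
The same expansion holds for $Z'$, with $-d_{2m+l}$ in place of $a_l$. For large $k$, both $ma_m$ and $md_{3m}$ are at most $0.12$. So $\|Z-F\|$ and $\|Z'-F\|$ are less than $0.13$, and the singular values of $\Delta=Z'Z^{-1}$ lie in $[1/1.3,\,1.3]$.

In these $2m$ coordinates, put $\mathcal W_0=\{(x,\Delta x)\}$. Its orthogonal complement there is $\{(-\Delta^*y,y)\}$. By (5.1), $\varrho(m,2m+1)\ge2-o(1)>1.3^2$. Hence $\|Aw\|<\|w\|$ for every nonzero $w$ in either subspace.

Let $\mathbf 1$ be the sum of the $2m$ coordinate vectors, so that $\mathcal W_0=\mathcal K_m(A,\mathbf 1)$. Put $P(z)=\prod_{i\le k-m}(z-\sigma_i)$ and
$$b=e_1+\dots+e_{k-m}+\epsilon\,P(A)^{-1}\mathbf 1,$$
where the inverse is taken on the $2m$ coordinates. Applying multiples of $P$ to $b$ shows that $\mathcal W_0\subseteq\mathcal W=\mathcal K_k(A,b)$, so $N_k\ge m$. The Lagrange polynomials for $\sigma_1,\dots,\sigma_{k-m}$ give vectors $e_i+\mathcal O(\epsilon)$ in $\mathcal W$.

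Thus, as $\epsilon\to0$, $\mathcal W$ tends to $\operatorname{span}\{e_1,\dots,e_{k-m}\}\oplus\mathcal W_0$ inside the span of the $k+m$ coordinates in use. For small $\epsilon$, $A$ is a strict contraction on the orthogonal complement of $\mathcal W$ in that span. On the unused coordinates its norm is $\sigma_{k+1}=1$. Hence $\gamma_k=1$, which proves (i).

For $m=2$, both $A$ and $b$ are real, and Theorem 2.1 gives (ii). For $m=1$, we have $A=\Sigma$ and $\mathcal W_0=\operatorname{span}\{\mathbf 1\}$. Repeat the construction of the starting vector with $A^2$ and $\sigma_i^2$ in place of $A$ and $\sigma_i$. This gives a vector $c$ for which $\mathcal K_k(A^2,c)$ has the same properties. Taking $b=A^{-1}c$ for LSQR and $b=c$ for CGME proves (iii). ∎

**Remark 6.1.** Complex entries are needed in (i), because a real normal matrix with simple singular values is symmetric.

**Remark 6.2.** The Ritz values and $\gamma_k$ depend continuously on $b$. Every example in Sections 5 and 6 therefore remains near best, with at least as many small Ritz values, when sufficiently small noise is added to $b$.

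## 7. Conclusions

For $\sigma_i=\zeta i^{-\alpha}$ and large $k$, a near best rank $k$ approximation can have one Ritz value below $\sigma_{k+1}$ in LSQR and CGME, and two in MINRES and MR-II, but no more. For GMRES and RRGMRES there is no bound independent of $k$, even for complex normal matrices and best approximations. The worst case for these two solvers is asymptotic to $M(k,\varphi)$ as $k\to\infty$ and the permitted mixing angle $\varphi$ tends to zero. It is a fixed fraction of $k$ when the angle is unrestricted. Without mixing, the product bound (3.2) holds for arbitrary singular values, and its constant is optimal.

We have not determined the best constant in the order $\sqrt k$ for normal matrices, or the exact worst case for a fixed angle $0<\varphi<\pi/4$. Our upper bounds hold for every $b$. Whether they are attained when $b$ follows the Picard model remains open.
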